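# A Sharp Width Threshold for Generalization of Gradient Descent on Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lei, Wang, Ying and Zhou proved generalization bounds for gradient descent (GD) on three-layer neural networks (NNs) with scaling $m^{-c}$, $c>1/2$. Their bounds require width $m\gtrsim(\eta T)^4+(\eta T)^{1/(4c-2)}$, where $\eta$ is the step size and $T$ the number of iterations. We show that such width conditions have a sharp limit at $m^{4c-1}\asymp\eta^2T$. Above this threshold, for every $c\in[1/2,1]$, the empirical risk decreases monotonically and the generalization error on $n\ge T$ samples is $\widetilde O(\sqrt{T/n})$. Below it, once $\eta T\gtrsim m^{3c-3/2}\sqrt n$, we construct noiseless problems on which GD drives the empirical risk to zero while the population risk stays of order $m^{2-2c}$, the largest order possible. The initialization has norm at most one, and the step size may be arbitrarily small. For $c=1/2$, fixed $\eta$ and $\eta T$ a large multiple of $\sqrt n$, the worst-case generalization error therefore grows linearly in $m$ up to $m\asymp\sqrt n$ and then drops to $\widetilde O(n^{-1/4})$. Two-layer NNs have no such transition. For tanh, we show that the excess risk blows up at the same threshold up to logarithmic factors. We also settle the open problem of estimating the movement of the weights at $c=1/2$: it is $O(\sqrt{\eta T})$ above the threshold, and its worst-case order for narrower networks is $\sqrt m(\eta T)^2$.

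## 1 Introduction

Neural networks trained by gradient descent often predict well even though they have enough parameters to memorize their data. One family of explanations bounds the complexity of networks with small weights [8, 14]. Another compares wide networks with their neural tangent kernel (NTK) [9, 21]. A third uses algorithmic stability, first for two-layer NNs [10, 15] and then for deeper ones [19, 20].

Many of these analyses start from the same two facts: the empirical risk decreases along the trajectory, and hence $\|\mathbf W_t-\mathbf W_0\|_2=O(\sqrt{\eta t})$. For two-layer NNs with a fixed output layer, both hold at every width. Wang et al. [20] observed that a third layer changes this, because the smoothness of the loss then depends on the weights. They recovered both facts for $c>1/2$ under a width condition that deteriorates as $c\downarrow1/2$, and left the case $c=1/2$ open. Their work raises two questions. How much width does monotonicity require? And does losing it only obstruct the proof, or can it destroy generalization?

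**Contributions.** We answer both questions in the model of [20].

- We show that $m^{4c-1}\gtrsim\eta^2T$ suffices for monotonicity and for a dimension-independent generalization bound, for all $c\in[1/2,1]$.

- Our main result is that this condition is necessary up to a constant factor. Below the threshold, a spike in the loss can supply the energy with which GD memorizes the sample. The generalization error then has the largest possible order, at times when both two-layer NNs and GD with smaller steps still generalize.

- We give lower bounds for standard activations. For tanh, the excess risk reaches order $m^{2-2c}$. For the sine activation and $c=1/2$, the weights can grow quadratically in time although the loss is bounded, and no faster growth is possible.

## 2 Problem Formulation

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $P$ on $\mathbb R^d\times\mathbb R$. The loss is $\ell(\mathbf W;\mathbf x,y)=\frac12(f_{\mathbf W}(\mathbf x)-y)^2$. Its averages over $P$ and $S$ are the population risk $L(\mathbf W)$ and the empirical risk $L_S(\mathbf W)$.

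**Three-layer NNs.** As in [20], for $c\in[1/2,1]$ and fixed signs $a_i$, let
$$f_{\mathbf W}(\mathbf x)=\frac1{m^c}\sum_{i=1}^m a_i\,\sigma\Big(\frac1{m^c}\sum_{j=1}^m\mathbf W^{(2)}_{ij}\,\sigma(\mathbf W^{(1)}_{j:}\mathbf x)\Big).$$
Both $\mathbf W^{(1)}\in\mathbb R^{m\times d}$ and $\mathbf W^{(2)}\in\mathbb R^{m\times m}$ are trained. We write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm and $\|\cdot\|_{op}$ for the spectral norm. In all lower bounds, $m$ is even and $\sum_ia_i=0$.

**Definition 1 (Gradient Descent).** Given $\mathbf W_0$ and $\eta>0$, GD computes $\mathbf W_{t+1}=\mathbf W_t-\eta\nabla L_S(\mathbf W_t)$.

**Target of Analysis.** We study the generalization error $\mathbb E[L(\mathbf W_T)-L_S(\mathbf W_T)]$ and the excess risk $\mathbb E[L(\mathbf W_T)]-\inf L$. We call $P$ *realizable* if $L(\mathbf W^*)=0$ for some $\mathbf W^*$. This is the low-noise condition of [20]. The following are normalized versions of their assumptions.

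**Assumption 1 (Activation function).** $\sigma$ is twice continuously differentiable and $|\sigma|,|\sigma'|,|\sigma''|\le B$.

**Assumption 2 (Inputs, labels and loss).** Every data point satisfies $\|\mathbf x\|_2\le1$, $|y|\le1$, $\ell(\mathbf 0;\mathbf x,y)\le c_0$ and $\ell(\mathbf W_0;\mathbf x,y)\le c_0$.

An instance $(\sigma,P,\mathbf W_0)$, in any dimension, is *admissible* if both assumptions hold with $B=3$ and $c_0=1$, and $\|\mathbf W_0\|_2\le1$. The notation $\widetilde O$ hides powers of $\log(2mn)$ and constants depending on $B,c_0$.

## 3 Main Results

### 3.1 Three-layer Neural Networks above the Threshold

We begin with the movement of the weights. The proofs for this subsection are in Appendix A.

**Theorem 1 (Movement of the weights).** *Suppose Assumptions 1 and 2 hold, and let $\nu_0=\|\mathbf W_0^{(2)}\|_{op}$. There is $K_0\ge1$, depending only on $B$ and $c_0$, with the following properties.*

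*(a) If $\eta\le1/K_0$ and $m^{4c-1}\ge K_0(\eta^2T+\eta\nu_0^2)$, then for $t\le T$ the sequence $L_S(\mathbf W_t)$ is nonincreasing and*
$$\|\mathbf W_t-\mathbf W_0\|_2\le\sqrt{2c_0\eta t}.$$

*(b) If $c=1/2$, then for all $m,\eta,T$,*
$$\|\mathbf W_T-\mathbf W_0\|_2\le K_0\big(\eta T(\sqrt m+\nu_0)+\sqrt m(\eta T)^2\big).$$

**Remark 1.** Remark 4 of [20] leaves this estimate open at $c=1/2$, where their induction produces a factor $2^t$. Part (a) gives the estimate at width $m\gtrsim\eta^2T$, for small $\eta$ and any initialization with $\nu_0=O(\sqrt m)$. Part (b) rules out exponential growth at every width.

**Theorem 2 (Generalization error, upper bound).** *Suppose Assumptions 1 and 2 hold, $\eta\le1/K_0$, $\eta T\ge\max\{1,\|\mathbf W_0\|_2^2\}$ and*
$$m^{4c-1}\ge2K_0\,\eta^2T. \tag{1}$$
*Let $\Gamma=1+m^{1-2c}\sqrt{\eta T}+m^{1/2-2c}\eta T$. Then $\Gamma\le3\sqrt T$ and*
$$\mathbb E[L(\mathbf W_T)-L_S(\mathbf W_T)]=\widetilde O\Big(\Gamma\sqrt{\frac{\mathbb E[L_S(\mathbf W_T)]}n}+\frac{\Gamma^2}n\Big)=\widetilde O\Big(\sqrt{\frac Tn}+\frac Tn\Big).$$

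**Remark 2.** For the two-layer NNs of [20], the bound $\|\mathbf W_t-\mathbf W_0\|_2\le\sqrt{2c_0\eta t}$ needs no width condition [20, Lemma A.3]. The proof of Theorem 2, with one application of Lemma A.3 below, then gives $\widetilde O(\sqrt{\eta T/n}+\eta T/n)$ at every width.

### 3.2 Three-layer Neural Networks below the Threshold

Our main theorem shows that (1) cannot be relaxed. Define
$$T_*=\frac{m^{4c-1}}{\eta^2}+\frac{m^{3c-3/2}\sqrt n}{\eta}.$$
Below, $K$ denotes a sufficiently large absolute constant. The proofs are in Appendix B.

**Theorem 3 (Generalization error, lower bound).** *Let $c\in[1/2,1]$, $\eta\in(0,1]$, $m$ be even and $n\ge K$. There is an admissible, realizable instance such that, with probability at least $1-10^{-5}$, for all $T\ge KT_*$,*
$$L_S(\mathbf W_T)\le3m^{2-2c}e^{-T/(KT_*)}\qquad\text{and}\qquad L(\mathbf W_T)\ge3\cdot10^{-4}\,m^{2-2c}.$$
*Moreover, $\mathbb E[L(\mathbf W_T)-L_S(\mathbf W_T)]\ge10^{-4}m^{2-2c}$ for all $T\ge KT_*$.*

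Since $|f_{\mathbf W}|\le Bm^{1-c}$, the loss on an admissible instance never exceeds $8m^{2-2c}$. The lower bound thus has the largest possible order. We next specialize to the NTK scaling and the stopping time $\eta T\asymp\sqrt n$ used in [10, 20].

**Corollary 4.** *Let $c=1/2$, $\eta\le1/K_0$, $n\ge K$ and $T=\lceil2K\sqrt n/\eta\rceil$. For even $m$, let $\mathcal G(m)$ be the supremum of the generalization error over admissible instances.*

*(a) If $m\le\eta\sqrt n$, then $10^{-4}m\le\mathcal G(m)\le8m$.*

*(b) If $m\ge6KK_0\,\eta\sqrt n$, then $\mathcal G(m)=\widetilde O(n^{-1/4}+m^{-1/2})$.*

Indeed, $T_*\le2\sqrt n/\eta$ in (a), and (1) holds in (b).

The activation in Theorem 3 is smooth and uniformly bounded together with its first two derivatives, but it is not monotone and it depends on $m,n,\eta,c$. The next two results use fixed activations.

**Theorem 5 (Excess risk for tanh).** *Let $\sigma=\tanh$, $c\in[1/2,1]$, $\eta\in(0,1]$, $m$ be even, $n\ge60$ and $T\ge3$. If $\eta^2T\ge Km^{4c-1}\log^3T$, there is an admissible, realizable instance supported on two points of $\mathbb R^2\times\mathbb R$ with*
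$$\mathbb E[L(\mathbf W_T)]-L(\mathbf W^*)\ge m^{2-2c}/20.$$

**Theorem 6 (Quadratic growth of the weights).** *Let $\sigma=\sin$, $c=1/2$, $\eta\in(0,1]$, $m$ be even and $T\ge3$. If $\eta^3T\ge Km\log T$, there are a training set and an initialization, satisfying Assumption 2 with $c_0=1$ and $\|\mathbf W_0\|_2\le1$, such that*
$$\|\mathbf W_T-\mathbf W_0\|_2\ge\sqrt m(\eta T)^2/K.$$

**Interpretation of the Results.** Fix a small $\eta$. In the setting of Corollary 4, the worst-case generalization errors compare as follows.

| Model | $m\le\eta\sqrt n$ | $m\ge6KK_0\eta\sqrt n$ |
|---|---|---|
| Two layers, step $\eta$ | $\widetilde O(n^{-1/4})$ | $\widetilde O(n^{-1/4})$ |
| Three layers, vanishing step, same total time | $\widetilde O(m^{-1/2})$ | $\widetilde O(n^{-1/4})$ |
| Three layers, step $\eta$ | $\asymp m$ | $\widetilde O(n^{-1/4})$ |

- The failure needs both the third layer and the discreteness of GD. The middle row follows from Theorem 2, because (1) eventually holds as $\eta\to0$ with $\eta T$ fixed.

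- There is a transition for every $c<1$. The first term of $T_*$ dominates when $n\le m^{2c+1}/\eta^2$. Hence, for $n^{(4c-1)/(2c+1)}\lesssim T\le n$, changing $m$ by a constant factor changes the error from order $m^{2-2c}$ to $\widetilde O(\sqrt{T/n})$.

- At $c=1/2$, the worst-case movement of the weights is $O(\sqrt T)$ up to time of order $m$. From time of order $m\log m$ onwards, it has exact order $\sqrt m\,T^2$.

**Comparison with the Existing Work.** Theorems 6 and 8 of [20] assume $c>1/2$ and at least $m\gtrsim(\eta T)^4+(\eta T)^{1/(4c-2)}$. For realizable problems, their excess risk bound is $O(1)$. Theorems 3 and 5 show that, for $c<1$, even this consequence fails below our threshold. For $\eta T\le n$, their generalization bound would be $O(m^{2-2c}\eta T/n)$ on the instance of Theorem 3, which is too small by a factor of order $n/(\eta T)$.

Later work treats deep NNs at $c=1/2$ with Gaussian initialization. Taheri et al. [19] study classification. Zhou et al. [21] study the square loss at width $m\gtrsim d(\eta T)^4$, up to logarithms, and prove monotonicity along the way. These papers and [20] obtain faster rates than Theorem 2 at much larger widths. Our upper bounds use standard tools, and their purpose is to locate the threshold.

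Growth of the curvature past $2/\eta$ was documented in [6], and the mechanism that usually limits it was analyzed in [7]. Loss spikes have often been associated with better generalization [11, 22]. The first stage of our constructions uses a small informative feature and a large uninformative one. This idea is due to Liu et al. [12], following [16]. In their linear network, trained with clipping on the population loss, the curvature stays $O(1/\eta)$ and GD converges. Instability and overfitting of GD are known in other models [1, 4], as is overfitting through slow growth of outer weights [13]. We know of no earlier width threshold at which loss of monotonicity causes overfitting.

## 4 Main Idea of the Proof

**Upper bounds.** While the empirical risk is bounded, its curvature is $O(1+m^{1-4c}\|\mathbf W^{(2)}\|_{op}^2)$. While GD descends, $\|\mathbf W_t-\mathbf W_0\|_2^2=O(\eta t)$. A joint induction on these two facts closes under (1). A Rademacher bound on the resulting ball gives Theorem 2.

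**Lower bounds.** We work in an invariant subspace where the network has a single second-layer weight $\beta$. The data consist of *signal points* with a positive label and an *anchor point* with label zero.

*Sharpening.* The signal points have small hidden features, so fitting them makes $\beta$ large. After order $m^{4c-1}/\eta^2$ steps, the curvature at the anchor can be a large multiple of $1/\eta$. The anchor starts with a tiny residual, which postpones the instability until then. This is a delayed bifurcation, as studied in [2, 18].

*The spike.* The anchor's residual then grows by a large factor at each step. It jumps over the peak of the activation and lands on a long, gentle downward slope. The loss is now of order $m^{2-2c}$.

*Memorization.* Descending this slope increases $\beta$ far beyond what the initial loss could have paid for, and raises the prediction on every signal point. The signal points are orthogonal, so the first layer corrects those in the sample and leaves all others wrong.

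For tanh, the spike ends in saturation. For the sine activation, a nested-interval argument from one-dimensional chaotic dynamics [3] selects a trajectory on which $\beta$ keeps growing. Chaos of GD in other models is studied in [5].

## 5 Conclusion

For three-layer NNs, the condition $m^{4c-1}\gtrsim\eta^2T$ guarantees that GD descends and generalizes. Without it, GD can interpolate noiseless data while its population risk has the largest possible order. The loss of monotonicity identified in [20] is therefore a real obstacle to generalization.

Several questions remain. Our examples are worst-case: they use exact arithmetic, symmetric initializations with an exponentially small residual at the anchor, and very large constants. We do not know whether the phenomenon survives random initialization or stochastic gradients. For tanh we prove a large excess risk but not the subsequent memorization. Finally, our threshold concerns whether the generalization error is small. The faster rate $\eta T/n$ of [20] may require more width.

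---

# Appendix

We write $x^+$ for the value of a quantity $x$ after one step of GD. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $B,c_0$ in Appendix A and is absolute in Appendix B.

## A Proofs of Upper Bounds

### A.1 Proofs of Movement Bounds

**Lemma A.1 (Derivatives).** *Let $G=m^{1/2-2c}(\sqrt m+\nu)$, where $\nu=\|\mathbf W^{(2)}\|_{op}$. For $\|\mathbf x\|_2\le1$,*
$$\|\nabla_{\mathbf W^{(1)}}f\|_2\le B^2m^{\frac12-2c}\nu,\qquad\|\nabla_{\mathbf W^{(2)}}f\|_2\le B^2m^{1-2c},\qquad\|\nabla^2f\|_{op}\le B^3G^2+2B^2G.$$
*In particular, $\|\nabla f\|_2\le B^2G$.*

*Proof.* Let $\mathbf h=\sigma(\mathbf W^{(1)}\mathbf x)$ and $\mathbf u=m^{-c}\mathbf W^{(2)}\mathbf h$. Dots denote derivatives along a line traversed at unit speed. Then $\|\mathbf h\|_2\le B\sqrt m$ and $\|\dot{\mathbf h}\|_2,\|\ddot{\mathbf h}\|_2\le B$. Also,
$$\dot{\mathbf u}=m^{-c}(\dot{\mathbf W}^{(2)}\mathbf h+\mathbf W^{(2)}\dot{\mathbf h}),\qquad\ddot{\mathbf u}=m^{-c}(2\dot{\mathbf W}^{(2)}\dot{\mathbf h}+\mathbf W^{(2)}\ddot{\mathbf h}).$$
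The claims follow from $|\dot f|\le Bm^{1/2-c}\|\dot{\mathbf u}\|_2$ and $|\ddot f|\le Bm^{-c}\|\dot{\mathbf u}\|_2^2+Bm^{1/2-c}\|\ddot{\mathbf u}\|_2$, using $c\le1$. ∎

*Proof of Theorem 1.* (a) Put $\bar G=2+m^{1/2-2c}(\nu_0+\sqrt{2c_0\eta T})$. Then $G\le\bar G$ within distance $\sqrt{2c_0\eta T}+1$ of $\mathbf W_0$, and the hypotheses give $\eta\bar G^2\le C/K_0$.

We prove by induction that
$$L_S(\mathbf W_{j+1})\le L_S(\mathbf W_j)-\frac\eta2\|\nabla L_S(\mathbf W_j)\|_2^2\qquad(j<T).$$
If this holds for all $j<t$, then $L_S(\mathbf W_t)\le c_0$ and
$$\|\mathbf W_t-\mathbf W_0\|_2^2\le\eta^2t\sum_{j<t}\|\nabla L_S(\mathbf W_j)\|_2^2\le2c_0\eta t.$$
For large $K_0$, the next step has length at most $\eta B^2\bar G\sqrt{2c_0}\le1$. Along it, every prediction changes by at most $\eta B^4\bar G^2\sqrt{2c_0}\le1$. The mean absolute residual is thus at most $\sqrt{2c_0}+1$ on the whole segment. Lemma A.1 gives $\|\nabla^2L_S\|_{op}\le C\bar G^2\le1/\eta$ there, and Taylor's theorem completes the induction.

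(b) All residuals are at most $B\sqrt m+1$ in absolute value. By Lemma A.1, $\|\mathbf W_t^{(2)}-\mathbf W_0^{(2)}\|_2\le C\sqrt m\,\eta t$. The first layer then moves by at most $C\eta(\nu_0+\sqrt m\,\eta t)$ at step $t$. Summing over $t<T$ proves the claim. ∎

### A.2 Proofs of Generalization Bounds

For independent uniform signs $\varepsilon_i$, let
$$\mathfrak R(\mathcal F)=\sup_{\|\mathbf x_i\|_2\le1}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(\mathbf x_i)\Big|.$$
We use the following case of [17, Theorem 1].

**Lemma A.2 ([17]).** *Suppose the square loss of every $f\in\mathcal F$ is at most $\bar\ell$. Let $\varepsilon\in(0,1)$ and $\varrho=\log^{3/2}(n)\,\mathfrak R(\mathcal F)+\sqrt{\bar\ell\log(1/\varepsilon)/n}$. With probability at least $1-\varepsilon$, every $f\in\mathcal F$ satisfies $L(f)-L_S(f)\le C(\varrho\sqrt{L_S(f)}+\varrho^2)$.*

The next lemma adapts the layer-by-layer argument of [14] to activations that are not homogeneous. Put $\sigma_0=\sigma-\sigma(0)$ and $J=1+\lceil\log_2\sqrt m\rceil$.

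**Lemma A.3.** *Let $\mathcal H$ be a class closed under multiplication by numbers in $[0,1]$. Let $\mathcal F$ consist of the functions $\sum_{i=1}^m\beta_i\sigma_0(r_ig_i)$ with $g_i\in\mathcal H$, $\|\beta\|_2\le1$, $r_i\ge0$ and $\|r\|_2\le R$. Then $\mathfrak R(\mathcal F)\le6BJR\,\mathfrak R(\mathcal H)$.*

*Proof.* Round $r_i$ up to the nearest $\bar r_i\in\{2^jR/\sqrt m:0\le j<J\}$. Then $\bar r_i\le2r_i+R/\sqrt m$, so $\sum_i|\beta_i|\bar r_i\le3R$. After absorbing $r_i/\bar r_i$ into $g_i$, we see that $\mathcal F$ lies in $3R$ times the absolutely convex hull of the $J$ classes $\{\sigma_0(\bar rg)/\bar r:g\in\mathcal H\}$. By the contraction inequality, each of these has complexity at most $2B\,\mathfrak R(\mathcal H)$. ∎

*Proof of Theorem 2.* Theorem 1(a) gives $\|\mathbf W_T\|_2\le R:=(1+\sqrt{2c_0})\sqrt{\eta T}$. Linear functions of norm at most one have complexity at most $1/\sqrt n$. By Lemma A.3, the class
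$$\mathcal H=\{\mathbf x\mapsto\langle\beta,\sigma(\mathbf W^{(1)}\mathbf x)\rangle:\|\beta\|_2\le1,\ \|\mathbf W^{(1)}\|_2\le R\}$$
satisfies $\mathfrak R(\mathcal H)\le(B\sqrt m+6BJR)/\sqrt n$. For $\|\mathbf W\|_2\le R$, we can write
$$f_{\mathbf W}-f_{\mathbf 0}=m^{\frac12-c}\sum_{i=1}^m\frac{a_i}{\sqrt m}\,\sigma_0\big(m^{-c}\|\mathbf W^{(2)}_{i:}\|_2\,g_i\big),\qquad g_i\in\mathcal H.$$
The function $f_{\mathbf 0}$ is a constant of size at most $1+\sqrt{2c_0}$. A second application of Lemma A.3 bounds the complexity of these networks by $CJ^2\Gamma/\sqrt n$. The same display gives $|f_{\mathbf W}-f_{\mathbf 0}|\le B^2m^{1-2c}R$, so we may take $\bar\ell=C\Gamma^2$.

Apply Lemma A.2 with $\varepsilon=1/(2n)$, bound the error by $\bar\ell$ on the exceptional event, and use Jensen's inequality. Finally, $L_S(\mathbf W_T)\le c_0$, and (1) gives $m^{1/2-2c}\eta T\le\sqrt T$. ∎

## B Proofs of Lower Bounds

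Throughout this appendix,
$$\alpha=m^{1-c},\qquad\eta_1=\eta m^{1-2c},\qquad\eta_2=\eta m^{2-4c},\qquad\bar y=10^{-3},\qquad\delta=\bar y/\alpha.$$

### B.1 Reduction and Delayed Escape

**Lemma B.1 (Invariant subspace).** *Let $\sigma=h+\phi$ with $h$ constant and $\phi$ odd. Consider weights $\mathbf W^{(1)}_{j:}=\mathbf w^\top$ and $\mathbf W^{(2)}_{ij}=a_im^{c-1}\beta$. Then*
$$f_{\mathbf W}(\mathbf x)=\alpha\,\phi\big(\beta\sigma(\mathbf w^\top\mathbf x)\big),\qquad\|\mathbf W\|_2^2=m\|\mathbf w\|_2^2+m^{2c}\beta^2.$$
*GD preserves this form. With $F=L_S/\alpha^2$, it acts by $\beta^+=\beta-\eta_2\partial_\beta F$ and $\mathbf w^+=\mathbf w-\eta_1\nabla_{\mathbf w}F$.*

*Proof.* Let $u=\beta\sigma(\mathbf w^\top\mathbf x)$. The $i$-th second-layer neuron receives $a_iu$, which gives the formula for $f_{\mathbf W}$ because $\sum_ia_i=0$. Since $\sigma'$ is even,
$$\frac{\partial f}{\partial\mathbf W^{(2)}_{ij}}=m^{-2c}a_i\phi'(u)\sigma(\mathbf w^\top\mathbf x),\qquad\nabla_{\mathbf W^{(1)}_{j:}}f=m^{-c}\phi'(u)\beta\sigma'(\mathbf w^\top\mathbf x)\mathbf x.$$
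Multiply by the residual $\alpha(\phi(u)-y/\alpha)$ and average over $S$. ∎

We now isolate the mechanism that creates the spike. The sequence $\bar X_t$ below will describe GD when the anchor is fitted exactly, and $z_t$ will measure the anchor's deviation from that state.

Fix $q\in[1/3,1]$, $Q\ge10^4$ and integers $k\ge t_1\ge1$. Let $\bar X_t\in\mathbb R^2$ have first coordinates satisfying
$$0\le\bar\rho_t\le1\ \text{ for all }t,\qquad\bar\rho_t\ge1/4\ \text{ for }t\ge t_1. \tag{B.1}$$
For $\Lambda\in[Q,2Q]$, put $\mu_t=|1-\Lambda q\bar\rho_t^2|$ and $M_t=\prod_{j<t}\mu_j$. Then $\mu_t\le2Q$ always, and $\mu_t\ge Q/50\ge2\sqrt Q$ for $t\ge t_1$. Call $\Lambda$ *regular* if $\prod_{t<t_1}\min\{1,\mu_t\}\ge Q^{-k}$. Set $\theta=10^{-3}$ and $I=[Q^{-5k-2},Q^{-5k}]$.

We consider sequences $(X_t,z_t)$ with $X_0=\bar X_0$ and $z_0\in I$. Writing $\Delta_t=\|X_t-\bar X_t\|_2$, we require that
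$$\Delta_{t+1}\le2\Delta_t+z_t^2,\qquad\big|z_{t+1}-(1-\Lambda q\bar\rho_t^2)z_t\big|\le10\Lambda(\Delta_t+z_t^2)|z_t| \tag{B.2}$$
whenever $\Delta_j\le1/8$ and $|z_j|\le1/2$ for all $j\le t$.

**Lemma B.2 (Delayed escape).** *In this setting, the following hold.*

*(a) A uniform $\Lambda\in[Q,2Q]$ is regular with probability at least $1-t_1/k$.*

*(b) Let $\Lambda$ be regular, and let $\tau$ be the first $t$ with $z_0M_t>\theta$. Then $t_1<\tau\le17k$, and for $t\le\tau$,*
$$\Delta_t\le10^{-5},\qquad\tfrac12z_0M_t\le|z_t|\le2z_0M_t.$$
*In particular, $|z_\tau|\le Q$.*

*(c) Let $\Lambda$ be regular, $D\ge1$, and $z_0$ be log-uniform on $[50Q^{-5k-1},Q^{-5k}]$. Then*
$$\mathbb P(|z_\tau|<D)\le\frac{\log(2D/\theta)}{\log(Q/50)}.$$

*Proof.* (a) For $a\ge0$ and $\varepsilon>0$, we have $\mathbb P(|1-\Lambda a|\le\varepsilon)\le8\varepsilon$. Indeed, for $\varepsilon\le1/2$ the event forces $a\ge1/(4Q)$ and confines $\Lambda$ to an interval of length $2\varepsilon/a$. Hence $\mathbb E[-\log\min\{1,\mu_t\}]\le1+\log8\le\log Q$. Sum over $t<t_1$ and apply Markov's inequality.

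(b) Let $Z_t=z_0M_t$. For $t\le t_1$ we have $Z_t\le Q^{-3k}$. For $t\ge t_1$ we have $Z_t\ge Q^{-8k+(t-t_1)/2}$. This gives the bounds on $\tau$.

Let $t\le\tau$, and assume the claims at all earlier times. By (B.2),
$$\Delta_t\le4\sum_{j<t}2^{t-1-j}Z_j^2.$$
The terms with $j<t_1$ contribute at most $4\cdot2^{17k}Q^{-6k}\le Q^{-4k}$. The remaining terms, if there are any, contribute at most $8Z_{t-1}^2\le8\theta^2$, because $Z_j$ at least doubles at each step after $t_1$. Thus $\Delta_t\le10^{-5}$.

At step $j<t$, the ratio $|z_j|/Z_j$ is multiplied by a factor within $\epsilon_j=10\Lambda(\Delta_j+z_j^2)/\mu_j$ of one. For $j<t_1$, regularity gives $\mu_j\ge Q^{-k}$, so $\epsilon_j\le40Q^{-2k}$. For $j\ge t_1$, we have $\epsilon_j\le1000(Q^{-4k}+12Z_j^2)$. Therefore
$$\sum_{j<t}\epsilon_j\le680kQ^{-2k}+24000\,\theta^2<0.03,$$
which completes the induction. Finally, $|z_\tau|\le4Q\theta\le Q$.

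(c) If $|z_\tau|<D$, then $\log z_0\in(\log\theta,\log2D)-\log M_t$ for some $t>t_1$. These intervals have length $\log(2D/\theta)$, and their left endpoints are at least $\log(Q/50)$ apart. They therefore cover length at most $\log(2D/\theta)$ of any window of length $\log(Q/50)$. ∎

### B.2 Proof of the Generalization Lower Bound

We prove Theorem 3 in five steps.

**Step 1: The instance.** Fix an absolute constant $Q\ge10^4$ with $\log(30/\theta)/\log(Q/50)\le10^{-6}$. For $\Lambda\in[Q,2Q]$, set
$$h=\min\Big\{\frac{\delta\sqrt{\eta_1}}{2Q},\Big(\frac{\eta_1}{n\eta_2}\Big)^{1/4}\Big\},\quad\beta_*=\frac\delta h,\quad\gamma=\eta_2h^2,\quad\kappa^2=\frac{n\eta_2h^4}{\eta_1},\quad\lambda=\frac\Lambda{\eta_1\beta_*^2},\quad\gamma_0=\eta_1\lambda.$$
Direct substitution gives $h\le10^{-7}$, $\gamma\le10^{-14}$ and
$$\kappa,\lambda\le1,\qquad\beta_*\ge2Q,\qquad Q\gamma/\delta^2\le\gamma_0\le10^{-4},\qquad1/\gamma\le CT_*. \tag{B.3}$$

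Let $\psi$ be the odd function equal to $\max\{\min\{u,2-8hu\},-1\}$ for $u\ge0$. Let $\phi$ be its convolution with a smooth even probability density that is supported in $[-1/2,1/2]$ and bounded by $2$. Then $\phi$ is odd, $|\phi|\le2$, $|\phi'|\le1$, $|\phi''|\le3$, and
$$\phi(u)=u\ \text{ on }[-1,1],\qquad\phi(u)=2-8hu\ \text{ on }[3,1/(4h)].$$
Let $v^*\in(1,3)$ be the first positive zero of $\phi'$. The activation is $\sigma=h+\phi$.

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$ with $N=n^3$, and write $w_j=\mathbf w^\top\mathbf e_j$. With probability $1/2$, $P$ returns the anchor $(\sqrt\lambda\,\mathbf e_0,0)$. Otherwise it returns a signal point $(\kappa\mathbf e_j,\bar y)$, with $j$ uniform in $\{1,\dots,N\}$. Put $v=\sqrt\lambda\,w_0$ and $z=\beta_*(v+h)$. The choice $\beta=\beta_*$, $z=0$ and $w_1=\dots=w_N=0$ has zero risk, so $P$ is realizable.

Let $t_1=\lceil3/\gamma\rceil$ and $k=10^6t_1$. Initialize at $\beta=0$, $w_1=\dots=w_N=0$ and $z=z_0\in I$. Since $z_0\le1/k\le\delta$, we have $|v_0|\le h$ and
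$$\|\mathbf W_0\|_2^2\le mh^2/\lambda=\eta\bar y^2/\Lambda\le1.$$
Also $f_{\mathbf W_0}=f_{\mathbf 0}=0$, so the instance is admissible.

Call $S$ *typical* if its signal points are distinct and their frequency $p$ lies in $[1/3,2/3]$. This fails with probability at most $1/n+2e^{-n/18}\le10^{-6}$. Fix a typical sample and put $q=1-p$. The sampled signal coordinates remain equal to one another, and the unsampled ones remain zero. For a sampled $j$, define
$$g=1+\kappa w_j/h,\qquad\rho=\beta/\beta_*,\qquad b=h\beta=\delta\rho.$$

**Step 2: The spike.** While all pre-activations lie in $[-1,1]$, Lemma B.1 gives
$$\rho^+=\rho+\gamma p(1-\rho g)g-\frac{\eta_2q\rho z^2}{\beta_*^2},\qquad g^+=g+\gamma\delta^2(1-\rho g)\rho,\qquad z^+=(1-\Lambda q\rho^2)z. \tag{B.4}$$
Let $\bar X_t=(\bar\rho_t,\bar g_t)$ solve (B.4) from $(0,1)$ with $z\equiv0$. It does not depend on $\Lambda$ or $z_0$. Put $E_t=1-\bar\rho_t\bar g_t$. Induction shows that both coordinates are nondecreasing and that
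$$0\le E_{t+1}\le(1-\gamma/3)E_t,\qquad\bar\rho_t\le1,\qquad1\le\bar g_t\le1+3\delta^2\bar\rho_t.$$
For the last inequality, note that the increment of $\bar\rho$ is at least $\gamma E_t/3$, while that of $\bar g$ is at most $\gamma\delta^2E_t$. Since $E_{t_1}\le1/e$, condition (B.1) holds.

Let $X=(\rho,g)$. If $\Delta_t\le1/8$ and $|z_t|\le1/2$, the pre-activations $v$, $\rho z$, $h(g-1)$ and $\delta\rho g$ lie in $[-1,1]$, so (B.4) applies. With $z=0$, the map $X\mapsto X^+$ is 2-Lipschitz on $[-2,2]^2$. The additional term in $\rho^+$ has size at most $z^2$, and $|\rho_t^2-\bar\rho_t^2|\le3\Delta_t$. This proves (B.2).

Draw $\Lambda$ and $z_0$ independently as in Lemma B.2, and take $D=15$. Except with probability $2\cdot10^{-6}$, there is a time $\tau\le C/\gamma$ at which
$$\delta/5\le b_\tau\le2\delta,\qquad0.99\le g_\tau\le1.01,\qquad15\le|z_\tau|\le Q. \tag{B.5}$$
The law of the sampled indices does not depend on $(\Lambda,z_0)$. By Fubini's theorem, we can fix deterministic $\Lambda$ and $z_0$ such that, with probability at least $1-10^{-5}$, the sample is typical and (B.5) holds. We work on this event in Steps 3 and 4.

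**Step 3: An invariant region.** Let $\varsigma=\operatorname{sign}(z_\tau)$ and put
$$V=\varsigma v,\qquad s=\varsigma\sigma(v)=\phi(V)+\varsigma h,\qquad r_0=2-8bs,\qquad r_1=bg-\delta.$$
By (B.3) and (B.5), $0<V_\tau<1$ and $s_\tau\ge15h/\delta$. We claim that for all $t\ge\tau$:

1. $V_\tau\le V\le v^*$;
2. $b\ge\delta/5$;
3. $0<g\le1.1$;
4. $r_0\ge0$;
5. $b\le0.26$, and $b\le2\delta+V/100$ whenever $V<1$.

These hold at time $\tau$. Suppose they hold up to the current time. Then $s_\tau\le s\le2.01$. The anchor's second-layer pre-activation has absolute value $bs/h\in[3,1/(4h)]$, and the signal pre-activations lie in $[-1,1]$. Hence $F=\frac q2r_0^2+\frac p2r_1^2$, and Lemma B.1 gives
$$b^+=b+\gamma(8qr_0s-pr_1g),\qquad g^+=g-\gamma r_1b,\qquad V^+=V+8\gamma_0qr_0b\,\phi'(V). \tag{B.6}$$
In particular, $|b^+-b|\le40\gamma$ and $b^+\ge(1-2\gamma)b$. We check the five properties at the next time.

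*Property 1.* Since $0\le\phi'(V)\le3(v^*-V)$, we have $V\le V^+\le v^*$. Thus $s^+\ge s$ as well.

*Property 2.* If $b\le\delta/2$, then $r_1<0$ and $b^+\ge b$. Otherwise $b^+\ge(1-2\gamma)\delta/2\ge\delta/5$.

*Property 3.* We have $g^+\ge(1-\gamma b^2)g>0$. If $r_1\ge0$, then $g^+\le g$ and
$$r_1^+\ge(b-\gamma r_1g)(g-\gamma r_1b)-\delta\ge\big(1-\gamma(b^2+g^2)\big)r_1\ge0.$$
The times with $r_1<0$ therefore form an initial segment starting at $\tau$, possibly empty. On it, $g\ge0.99$, $b\le2\delta$ and $0\le g^+-g\le b^+-b$. Summing gives $g^+\le1.01+2\delta+40\gamma\le1.1$.

*Property 4.* If $r_1<0$, then $b^+\le2\delta+40\gamma$, so $r_0^+>0$. If $r_1\ge0$, then $b^+-b\le17\gamma r_0$ and $s^+-s\le3\gamma_0r_0$, so
$$r_0^+=r_0-8(b^+-b)s^+-8b(s^+-s)\ge(1-300\gamma-10\gamma_0)r_0\ge0.$$

*Property 5.* If $V<1$, then $b\le0.012$, $r_0\ge1$ and $\phi'(V)=1$. By (B.3),
$$V^+-V\ge\gamma_0\delta/2\ge4000\gamma\ge100(b^+-b). \tag{B.7}$$
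This proves the property when $V^+<1$. When $V^+\ge1$, we have $s^+\ge0.99$, and $r_0^+\ge0$ gives $b^+\le0.26$. The claim follows.

**Step 4: The empirical risk vanishes.** By (B.7), $V\ge1$ after at most $\lceil1/(4000\gamma)\rceil$ steps, and $s\ge0.99$ from then on. If also $b\le1/20$, then $r_0\ge1$ and (B.6) gives $b^+\ge b+2\gamma$. If $b>1/20$, then $b^+>1/25$. Hence
$$s\ge0.99,\qquad1/25\le b\le0.26\qquad\text{for all }t\ge t_2:=\tau+\lceil1/\gamma\rceil. \tag{B.8}$$

With $s$ held fixed, (B.6) is a gradient step of size $\gamma$ on $F$ in the variables $(b,\sqrt p\,g)$. The Hessian in these variables has norm at most $300$ along the step. For $t\ge t_2$, the step therefore decreases $F$ by at least
$$\frac\gamma2\big[(8qr_0s-pr_1g)^2+pb^2r_1^2\big]\ge\frac{\gamma F}C.$$
Here (B.8) lets the second term control $r_1^2$, and the two terms together control $r_0^2$. Replacing $s$ by $s^+$ lowers $r_0$ and keeps it nonnegative, so it lowers $F$ further. Since $F\le3$ everywhere,
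$$L_S(\mathbf W_T)\le3\alpha^2e^{-\gamma(T-t_2)/C}\qquad(T\ge t_2).$$
Both $t_2$ and $1/\gamma$ are at most $CT_*$. For large $K$ and $T\ge KT_*$, this gives the stated bound, and also $L_S(\mathbf W_T)\le10^{-4}\alpha^2$.

**Step 5: The population risk stays large.** On the same event, the prediction at an unsampled signal point is $\alpha\phi(\beta h)=\alpha b\ge\alpha/25$. Its label is $\alpha\delta\le10^{-3}\alpha$. These points have total probability at least $0.45$, so
$$L(\mathbf W_T)\ge\tfrac12\cdot0.45\cdot0.039^2\,\alpha^2\ge3\cdot10^{-4}\alpha^2.$$
On the exceptional event, $L-L_S\ge-3\alpha^2$. The expected difference is therefore at least
$$\big((1-10^{-5})\cdot2\cdot10^{-4}-3\cdot10^{-5}\big)\alpha^2\ge10^{-4}\alpha^2.\qquad∎$$

### B.3 Proofs for Standard Activations

Let $\sigma\in\{\tanh,\sin\}$, so that Lemma B.1 applies with $h=0$. Both functions satisfy
$$\sigma(x)/x\in[1-x^2,1],\qquad\sigma'(x)\in[1-x^2,1]. \tag{B.9}$$
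For $Q\ge10^4$ and $\Lambda\in[Q,2Q]$, we now set
$$\beta_*=\sqrt{\frac{2Q}{\eta_1}},\qquad\lambda=\frac\Lambda{2Q},\qquad\gamma=\frac{\eta_2\delta^2}{\beta_*^2}=\frac{\bar y^2\eta^2}{2Qm^{4c-1}},\qquad\kappa^2=\frac{8\gamma}Q.$$
The sample consists of the signal point $(\kappa\mathbf e_1,\bar y)$ with frequency $p\in[10^{-4},2/3]$ and the anchor $(\sqrt\lambda\,\mathbf e_0,0)$ with frequency $q=1-p$. Define
$$X=(\rho,\omega)=\Big(\frac\beta{\beta_*},\frac{\beta_*\kappa w_1}{4\delta}\Big),\qquad v=\sqrt\lambda\,w_0,\qquad z=\beta_*v,\qquad u=\beta\sigma(v).$$
Let $\Phi(X)=\delta^{-1}\sigma\big(\beta_*\rho\,\sigma(4\delta\omega/\beta_*)\big)$ and $E=1-\Phi(X)$. Lemma B.1 gives
$$X^+=X+\gamma pE\,\nabla\Phi(X)-(\zeta,0),\qquad z^+=z-\Lambda q\rho\,\sigma(u)\sigma'(u)\sigma'(v), \tag{B.10}$$
where $\zeta=\eta_2q\,\sigma(u)\sigma'(u)\sigma(v)/\beta_*$.

**Lemma B.3.** *Let $\bar X_t$ solve (B.10) from $X_0=(\sqrt\gamma,\sqrt\gamma)$ with $z\equiv0$. Let $t_1=\lceil C\gamma^{-1}\log(1/\gamma)\rceil$ for a large absolute $C$, and take $k\ge t_1$ and $z_0\in I$. Then (B.1) and (B.2) hold, and*
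$$\bar X_t\in[0.47,0.53]^2,\qquad0\le1-\Phi(\bar X_t)\le10^{-5}\qquad(t\ge t_1).$$
*With the initialization $(X_0,z_0)$, every distribution on the two points gives an admissible, realizable instance.*

*Proof.* On $[-2,2]^2$, the arguments of $\sigma$ in $\Phi$ have size at most $16\delta$. By (B.9), the functions $\Phi$, $\partial_\rho\Phi$ and $\partial_\omega\Phi$ equal $4\rho\omega$, $4\omega$ and $4\rho$, respectively, times factors in $[0.99,1]$. Differentiating once more shows that the second partial derivatives have size at most $5$.

For $z=0$ and $E\ge0$, the update is $\rho^+=\rho+\xi\omega$ and $\omega^+=\omega+\xi'\rho$, with $\xi,\xi'\in[3.96\gamma pE,4\gamma pE]$. If $0<\rho\le1.1\omega$, then
$$1.1\omega^+-\rho^+\ge(1.21\xi'-\xi)\omega\ge0.$$
The same holds with the coordinates exchanged. Since $\gamma\le10^{-10}$, the mean value theorem gives $0\le E^+\le E$. Thus $\bar\rho_t/\bar\omega_t\in[1/1.1,1.1]$ and $\Phi(\bar X_t)\le1$ for all $t$, which bounds both coordinates by $0.53$.

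While $E>10^{-5}$, the sum $\rho+\omega$ grows by a factor at least $1+10^{-9}\gamma$ per step. Hence $E\le10^{-5}$ from time $t_1$ on, and both coordinates are then at least $0.47$. This proves (B.1) and the displayed bounds.

With $z=0$, the map $X\mapsto X^+$ is 2-Lipschitz on $[-2,2]^2$. If $\Delta_t\le1/8$ and $|z_t|\le1/2$, then $|\zeta|\le z^2$. Moreover, (B.9) gives $z^+=(1-\Lambda q\rho^2\Pi)z$ for some $\Pi\in[1-3z^2,1]$. This proves (B.2).

Finally, $z_0\le1/k\le\gamma\le1/m$, so
$$\|\mathbf W_0\|_2^2=2\eta\bar y^2+\frac{mz_0^2}{\lambda\beta_*^2}\le1,$$
and both initial residuals have size at most $1$. Both data points are fitted by $z=0$ and any $X$ with $\Phi(X)=1$, which exists by continuity. ∎

*Proof of Theorem 5.* Let $P$ be uniform on the two points. Take $D=20\log T$, $Q=50(2D/\theta)^2$ and $k=10t_1$. The hypothesis gives $1/\gamma\le CT/(K\log T)$. For large $K$, it follows that $Q\le1/\gamma\le T$ and $17k\le T$.

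We have $p\in[1/3,2/3]$ with probability at least $0.9$. Lemmas B.2 and B.3, with the averaging used in Step 2 above, provide deterministic $\Lambda,z_0$ such that, with probability at least $0.3$, there is $\tau\le T$ with
$$X_\tau\in[0.46,0.54]^2,\qquad|E_\tau|\le10^{-4},\qquad|z_\tau|\ge D.$$

We show by induction that $X_t\in[0.4,0.6]^2$ and $|z_t|\ge D/2$ for $\tau\le t\le T$. While this holds, $\beta_*\ge D$ gives
$$|u|\ge0.4\beta_*\tanh\frac D{2\beta_*}\ge\frac D{10}=2\log T,$$
and hence $\sigma'(u)\le4T^{-4}$. By (B.10), $|z^+-z|\le8T^{-3}$ and $|\zeta|\le4T^{-4}$.

On the square, $2.2\le\|\nabla\Phi\|_2\le3.4$. The signal part of the step has length $l_t=\gamma p|E_t|\,\|\nabla\Phi(X_t)\|_2$. It preserves the sign of $E$ and reduces $|E|$ by at least $2l_t$. Thus
$$|E_{t+1}|\le|E_t|-2l_t+16T^{-4}.$$
Summing shows that after time $\tau$, $X$ moves by at most $10^{-4}+12T^{-3}<0.01$, and $z$ moves by at most $8T^{-2}$. This closes the induction.

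On this event, the anchor contributes $\frac14\alpha^2\tanh^2(u_T)\ge\alpha^2/5$ to $L(\mathbf W_T)$. Hence $\mathbb E[L(\mathbf W_T)]\ge0.06\,\alpha^2$. ∎

*Proof of Theorem 6.* Here $\eta_1=\eta_2=\eta$. Take one signal point and $9999$ copies of the anchor, so that $p=10^{-4}$. Let $Q=K_1/\eta$ for a large absolute constant $K_1$, so that $\eta\beta_*=\sqrt{2K_1}$. Take $k=2t_1$ and fix a regular $\Lambda$. Since $1/\gamma\le CK_1m/\eta^3$, we have $17k\le T/2$ for large $K$.

We regard all iterates as continuous functions of $z_0$. Let $t'$ be the first time with $Q^{-5k}M_{t'}\ge\theta$, and put $\hat z=\theta/M_{t'}$. The interval $[\hat z/8,\hat z]$ lies in $I$, and each of its points has escape time $\tau=t'+1$. Denote this interval by $I_\tau$. By Lemma B.2, $|z_\tau|\le\theta\mu_{t'}/4$ at its left endpoint and $|z_\tau|\ge\theta\mu_{t'}/2$ at its right endpoint. Hence $v_\tau(I_\tau)$ has length at least $\theta Q/(200\beta_*)$, which exceeds $4\pi$ for large $K_1$.

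Put $\underline\beta_t=0.4\beta_*+\eta(t-\tau)/500$. We construct nested compact intervals $I_t$, $t\ge\tau$, such that
$$\underline\beta_t\le\beta_t\le20\underline\beta_t\ \text{ on }I_t,\qquad v_t(I_t)\text{ has length at least }4\pi. \tag{B.11}$$
This holds at $t=\tau$. We use the following elementary fact: if the image of a compact interval under a continuous function contains a compact interval $H$, then some compact subinterval is mapped exactly onto $H$.

Given $I_t$, first choose a subinterval that $v_t$ maps onto $2\pi j+[0,\pi/2]$ for some integer $j$. On it, $u_t=\beta_t\sin v_t$ takes every value in $[0,\underline\beta_t]$. The interval $[0.5\underline\beta_t,0.6\underline\beta_t]$ has length at least $2\pi$. It therefore contains an interval $H$ on which $A(u)=-\sin2u$ increases from $1/100$ to $1$. Let $I_{t+1}$ be a further subinterval that $u_t$ maps onto $H$.

On $I_{t+1}$, we have $\sin v_t=u_t/\beta_t\le0.6$ and $\cos v_t\ge0.8$. Lemma B.1 gives
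$$\Big|\beta_{t+1}-\beta_t-\frac{\eta q}2A(u_t)\frac{u_t}{\beta_t}\Big|\le2\eta p,\qquad v_{t+1}=v_t+\frac{\eta\lambda q}2A(u_t)\,\beta_t\cos v_t.$$
The error $2\eta p$ bounds the contribution of the signal point for every value of $w_1$. The function $x\mapsto x+a\underline\beta_t/x$ is increasing on $[\underline\beta_t,\infty)$ for $0\le a\le1$. Therefore
$$\beta_{t+1}\ge\underline\beta_t+\frac{\eta q}{400}-2\eta p\ge\underline\beta_{t+1},\qquad\beta_{t+1}\le20\underline\beta_t+\frac{0.3\,\eta}{20}+2\eta p\le20\underline\beta_{t+1}.$$
The quantity $A(u_t)\beta_t\cos v_t$ is at least $0.8\underline\beta_t$ where $A=1$, and at most $0.2\underline\beta_t$ where $A=1/100$. Since $\lambda q/2\ge1/5$, the interval $v_{t+1}(I_{t+1})$ has length at least $0.12\,\eta\underline\beta_t-\pi/2\ge4\pi$. This proves (B.11) at time $t+1$. The same formula gives $v_{t+1}-v_t\ge10^{-3}\eta\underline\beta_t$ on $I_{t+1}$.

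Choose any $z_0\in I_T$. Since $\tau\le T/2$ and $|v_0|,|v_\tau|\le Q/\beta_*\le\sqrt{K_1}$,
$$v_T-v_0\ge\sum_{t=\tau}^{T-1}\frac{\eta^2(t-\tau)}{5\cdot10^5}-2\sqrt{K_1}\ge\frac{(\eta T)^2}C,$$
where the last inequality uses $\eta T\ge K$. Finally, $\|\mathbf W_T-\mathbf W_0\|_2\ge\sqrt m\,|v_T-v_0|$ because $\lambda\le1$. ∎
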